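# On the order of cyclic monotonicity needed for maximality of bifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F$ be a BO-maximal $n$-cyclically monotone bifunction on a Banach space, convex and lower semicontinuous in its second variable. Its associated operator is known to be maximal $n$-cyclically monotone if the space is reflexive and $F$ is $(2n-2)$-cyclically monotone. We replace $2n-2$ by $n+m-2$ whenever the Fitzpatrick transform of order $m\le n$ majorizes the duality product over the convex hull of the domain, as it always does for $m=n$. Reflexivity can be dropped if the functions $F(x,\cdot)$ are equi-Lipschitz on the closure of this hull. It can also be dropped if they are uniformly equicontinuous on bounded subsets of the hull and $F$ is in addition $(3m-3)$-cyclically monotone. For $m\ge3$ these orders cannot be lowered. In particular, for $n\geq3$, BO-maximality does not imply maximality even on the real line. Without further regularity, no finite order suffices in any nonreflexive space.

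**Keywords** Monotone bifunction · maximal monotone operator · $n$-cyclic monotonicity · Fitzpatrick transform · Ramsey's theorem

## 1 Introduction

A bifunction $F$ with domain $D$ in a Banach space $X$ is $n$-cyclically monotone if

$$F(x_1,x_2)+\dots+F(x_{n-1},x_n)+F(x_n,x_1)\le0,\quad\forall x_1,\dots,x_n\in D.$$

For $n=2$ these are the monotone bifunctions of the theory of equilibrium problems [6]. Every such $F$ determines an operator $A^F$, and one would like to know when the maximality of $F$ in the sense of Blum and Oettli (BO-maximality) passes to $A^F$. Throughout this introduction, the functions $F(x,\cdot)$, which we call the *sections* of $F$, are convex and lower semicontinuous (lsc).

For $n=2$ the answer is positive in reflexive spaces [2]. Boţ and Grad [8] dispensed with reflexivity when $F$ vanishes on the diagonal and $D$ is closed and convex with nonempty strong quasi relative interior. These results are closely tied to the convex-analytic criteria for maximality in [9,12]. That such criteria need care outside reflexive spaces is illustrated by the recent counterexamples to Rockafellar's sum conjecture [15].

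Alizadeh, Bianchi, Hadjisavvas and Pini [1] took up the case $n\ge3$, building on the Fitzpatrick functions of order $n$ from [4]. In [1, Sect. 3.3] they raised the question whether $A^F$ is maximal $n$-cyclically monotone whenever $F$ is BO-maximal $n$-cyclically monotone. They proved that it is under two further assumptions: $X$ is reflexive and $F$ is $(2n-2)$-cyclically monotone [1, Theorem 5]. They also showed that reflexivity is not needed for BO-maximal cyclically monotone bifunctions [1, Corollary 2]. A similar doubling of the order occurs in the extension theory of $n$-cyclically monotone operators [5,7,14].

Here we determine which order is required. We call $F$ *$m$-saturated* if its Fitzpatrick transform of order $m$ majorizes the duality product on $\operatorname{co}D\times X^*$. A BO-maximal $n$-cyclically monotone bifunction is always $n$-saturated. If such a bifunction is $m$-saturated, with $2\le m\le n$, we prove that $A^F$ is maximal monotone in each of the following cases.

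| Space | Sections | Orders of cyclic monotonicity | For $m=n$ |
|---|---|---|---|
| reflexive | no further condition | $n+m-2$ | $2n-2$ |
| arbitrary | equi-Lipschitz on $\overline{\operatorname{co}}\,D$ | $n+m-2$ | $2n-2$ |
| arbitrary | uniformly equicontinuous on bounded subsets of $\operatorname{co}D$ | $n+m-2$ and $3m-3$ | $2n-2$ and $3n-3$ |

The first row with $m=n$ is [1, Theorem 5]. With $m=2$, it replaces $(2n-2)$-cyclic monotonicity by a condition that is necessary and sufficient for $A^F$ to be maximal monotone. For $m\geq3$, the largest order in each row is optimal. In particular, the question of [1] has a negative answer for every $n\ge3$, already on $\mathbb R$. We also show that in every nonreflexive space no finite order suffices for general lsc sections.

Section 2 fixes the notation and lists the results we quote. Section 3 introduces chains and saturated bifunctions. Section 4 treats equicontinuous bifunctions, for which Ramsey's theorem takes the place of weak compactness. The main theorem and the examples showing its optimality are in Section 5.

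## 2 Preliminaries

Let $X\ne\{0\}$ be a real Banach space. We write $\operatorname{co}$ for the convex hull and $\iota_C$ for the indicator function of a set $C$.

As in [1], a bifunction $F:X\times X\to\overline{\mathbb R}$ is *normal* if there is a nonempty set $D$, its domain, such that $F(x,y)=-\infty$ exactly when $x\notin D$. All our bifunctions are normal, and we specify them on $D\times X$ only. The *sections* of $F$ are the functions $F(x,\cdot)$, $x\in D$. We set

$$A^F(x)=\{x^*\in X^*:F(x,y)\ge\langle x^*,y-x\rangle\ \ \forall y\in X\}.$$

The Fitzpatrick transforms of $F$ are defined by $\varphi_{F,1}(y,y^*)=\langle y^*,y\rangle$ and

$$\varphi_{F,l}(y,y^*)=\sup_{u\in D}\{\varphi_{F,l-1}(u,y^*)+F(u,y)\},\quad l\ge2.$$

**Definition 1** [1] An $n$-cyclically monotone bifunction $F$ is *BO-maximal $n$-cyclically monotone* if $\varphi_{F,n}(x,x^*)\le\langle x^*,x\rangle$ implies $x^*\in A^F(x)$.

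An operator $T$ is $n$-cyclically monotone if $\sum_{i=1}^n\langle x_i^*,x_{i+1}-x_i\rangle\le0$ whenever $x_i^*\in T(x_i)$ and $x_{n+1}=x_1$. Such operators are monotone. Hence an $n$-cyclically monotone operator which is maximal monotone is also maximal $n$-cyclically monotone.

**Proposition 1** [1, Theorem 2 and Proposition 4] *If $F$ is $n$-cyclically monotone, then so is $A^F$, and $\varphi_{F,n}(x,x^*)=\langle x^*,x\rangle$ on $\operatorname{gr}A^F$. If $F$ is BO-maximal $n$-cyclically monotone, then $\varphi_{F,n}(x,x^*)\ge\langle x^*,x\rangle$ everywhere, with equality exactly on $\operatorname{gr}A^F$.*

We shall use the following criterion of Marques Alves and Svaiter.

**Theorem 1** [12, Theorem 4.2] *Let $h:X\times X^*\to\mathbb R\cup\{+\infty\}$ be proper, convex and lsc. Assume that $h(x,x^*)\ge\langle x^*,x\rangle$ on $X\times X^*$ and $h^*(x^*,x^{**})\ge\langle x^{**},x^*\rangle$ on $X^*\times X^{**}$. Then $\{(x,x^*):h(x,x^*)=\langle x^*,x\rangle\}$ is the graph of a maximal monotone operator.*

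We also need a standard form of the minimax theorem [10].

**Lemma 1** *Let $P$ be a polytope and $\mathscr G$ a convex set of real-valued convex lsc functions on $P$. If at each point of $P$ some member of $\mathscr G$ is positive, then some member of $\mathscr G$ is positive on all of $P$.*

## 3 Chains and saturated bifunctions

In this section and the next, $F$ is $n$-cyclically monotone for some $n\ge2$ and has convex lsc sections. The cycle $x,y,x,\dots,x$ shows that $F$ is finite on $D\times D$. The sections are therefore finite on $\operatorname{co}D$.

### 3.1 Chains

For $l\ge2$, a *chain* $x_1,\dots,x_{l-1}\in D$ gives rise to the pair

$$\Big(x_1,\ \sum_{i=1}^{l-2}F(x_i,x_{i+1})+F(x_{l-1},\cdot)\Big).$$

Let $K_l$ be the set of convex combinations of these pairs. If $(u,\lambda)\in K_l$, then $u\in\operatorname{co}D$, and $\lambda$ is a convex combination of sections plus a constant. Thus $\lambda$ is convex and lsc, and it inherits any modulus of continuity common to the sections. Moreover,

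$$\varphi_{F,l}(y,y^*)=\sup_{(u,\lambda)\in K_l}\{\langle y^*,u\rangle+\lambda(y)\}.\tag{1}$$

The next lemma joins chains into cycles. For two chains of equal length this is the idea of [1, Proposition 6].

**Lemma 2** *Let $p\ge2$ and let $(u_i,\lambda_i)\in K_{l_i}$ for $i=1,\dots,p$, with $u_{p+1}=u_1$. If $F$ is $(l_1+\dots+l_p-p)$-cyclically monotone, then $\sum_{i=1}^p\lambda_i(u_{i+1})\le0$.*

*Proof* If each pair comes from a single chain, the sum is that of $F$ along the cycle obtained by concatenating the chains. In general, choose one of the chains making up each pair, independently and according to the weights of the convex combination. By convexity of the sections, the given sum is at most the average of the resulting sums. ∎

Lower bounds for $\varphi_{F,l}$ produce elements of $K_l$ with a prescribed location.

**Lemma 3** *Let $y,z\in X$, $b\in\mathbb R$ and $R\ge\operatorname{dist}(z,\operatorname{co}D)$. Assume that*

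$$\varphi_{F,l}(y,y^*)\ge b+\langle y^*,z\rangle-R\|y^*\|,\quad\forall y^*\in X^*.$$

*Then for every $\varepsilon>0$ there is $(u,\lambda)\in K_l$ with $\|u-z\|<R+\varepsilon$ and $\lambda(y)>b-\varepsilon$.*

*Proof* Suppose not. Then the convex set

$$W=\{(u,\rho)\in X\times\mathbb R:\rho\le\lambda(y)\text{ for some }(u,\lambda)\in K_l\}$$

misses the open convex set $\{u:\|u-z\|<R+\varepsilon\}\times(b-\varepsilon,+\infty)$. So there is $(y^*,\beta)\ne0$ with $\beta\ge0$ and

$$\langle y^*,u\rangle+\beta\rho\le\langle y^*,z\rangle-(R+\varepsilon)\|y^*\|+\beta(b-\varepsilon),\quad\forall(u,\rho)\in W.$$

Since the open ball meets $\operatorname{co}D$, we have $\beta>0$, and we may take $\beta=1$. By (1), this contradicts the assumption. ∎

### 3.2 Saturation

**Definition 2** Let $m\ge2$. We say that $F$ is *$m$-saturated* if $\varphi_{F,m}(y,y^*)\ge\langle y^*,y\rangle$ for all $y\in\operatorname{co}D$ and $y^*\in X^*$.

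*Remark 1* A BO-maximal $n$-cyclically monotone bifunction is $n$-saturated, by Proposition 1. If $D$ is convex and $F(x,x)=0$ on $D$, then $F$ is 2-saturated. The same is true if $A^F$ is maximal monotone, because $\varphi_{F,2}$ majorizes the Fitzpatrick function of $A^F$.

If $F$ is $m$-saturated, Lemma 3 with $z=y$ and $R=b=0$ gives

$$\forall y\in\operatorname{co}D,\ \forall\delta>0,\ \exists(v,\kappa)\in K_m:\quad\|v-y\|<\delta,\quad\kappa(y)>-\delta.\tag{2}$$

The hypothesis of Theorem 1 on $h^*$ will be deduced from the following property, which asks for approximate solutions of Minty type.

**(M)** For every nonempty bounded convex set $Q\subseteq\operatorname{co}D$ and every $a>0$, there is $y\in X$ such that $\lambda(y)\le a$ for all $(u,\lambda)\in K_n$ with $u\in Q$.

**Proposition 2** *Let $F$ be $m$-saturated and $(n+m-2)$-cyclically monotone. If the bounded subsets of $\operatorname{co}D$ are relatively weakly compact, then (M) holds.*

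*Proof* We first show that $\lambda(u)\le0$ for all $(u,\lambda)\in K_n$. By (2), there are $(v_j,\kappa_j)\in K_m$ with $v_j\to u$ and $\kappa_j(u)>-1/j$. Lemma 2 gives $\lambda(v_j)<1/j$, and the claim follows since $\lambda$ is lsc.

Suppose that (M) fails for $Q$ and $a$. The weakly open sets $\{\lambda>a\}$, where $(u,\lambda)\in K_n$ and $u\in Q$, cover the weakly compact set $\overline Q$. Select a finite subcover, given by pairs $(u_i,\lambda_i)$, and let $P=\operatorname{co}\{u_i\}$. By Lemma 1, some convex combination $(u,\lambda)$ of these pairs satisfies $\lambda>a$ on $P$. But $u\in P$, so $\lambda(u)>a$, a contradiction. ∎

## 4 The special case of equicontinuous bifunctions

We now obtain (M) without compactness. The sections are *uniformly equicontinuous* on a set $B\subseteq\operatorname{co}D$ if

$$\omega(\delta)=\sup\{|F(x,y)-F(x,y')|:x\in D,\ y,y'\in B,\ \|y-y'\|\le\delta\}$$

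tends to $0$ as $\delta\downarrow0$. Note that $x$ ranges over all of $D$.

In the proof below, Ramsey's theorem makes certain tail probabilities depend only on a rank. This use of homogeneous sets is borrowed from the lower bound for private learning of thresholds in [3].

**Proposition 3** *Let $F$ be $m$-saturated, $(n+m-2)$-cyclically monotone and $(3m-3)$-cyclically monotone. If the sections are uniformly equicontinuous on bounded subsets of $\operatorname{co}D$, then (M) holds.*

*Proof* Suppose that (M) fails. Then there are a nonempty bounded convex set $Q\subseteq\operatorname{co}D$ and $a>0$ such that every $y\in Q$ satisfies $\lambda(y)>2a$ for some $(u,\lambda)\in K_n$ with $u\in Q$. Let $\omega$ be the modulus of the sections on $\{v\in\operatorname{co}D:\operatorname{dist}(v,Q)<1\}$.

*Step 1: a sequence of chains.* Take $u_1\in Q$. By Lemma 1, we can choose recursively $(u_j,\lambda_j)\in K_n$, $j\ge2$, with $u_j\in Q$ and

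$$\lambda_j>2a\quad\text{on }\operatorname{co}\{u_1,\dots,u_{j-1}\}.$$

Fix $\delta_0>0$ with $\omega(\delta_0)\le a$. Subdividing segments gives $|\lambda_j(y)-\lambda_j(y')|\le a+a\|y-y'\|/\delta_0$ for $y,y'\in Q$. Set $M=a\operatorname{diam}(Q)/\delta_0$.

Let $\Delta_N$ be the probability simplex of $\mathbb R^N$, with vertices $e_1,\dots,e_N$. Write

$$u(\mu)=\sum_i\mu_iu_i,\qquad\tau_j(\mu)=\sum_{i\ge j}\mu_i.$$

For $\mu\in\Delta_N$, the point $u(\mu)$ lies within $\tau_j(\mu)\operatorname{diam}Q$ of $\operatorname{co}\{u_1,\dots,u_{j-1}\}$. Hence

$$\lambda_j(u(\mu))\ge a-M\tau_j(\mu),\quad2\le j\le N.\tag{3}$$

*Step 2: finite-dimensional approximate equilibria.* Given $N$ and $\eta>0$, choose $\delta\in(0,1)$ with $\delta+\omega(\delta)\le\eta$. Let $g$ be a linear function on $\mathbb R^N$.

The triples $(\mu,v,\kappa)$ with $\mu\in\Delta_N$, $(v,\kappa)\in K_m$ and $\|v-u(\mu)\|<\delta$ form a convex set. So do the corresponding functions

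$$\nu\mapsto\kappa(u(\nu))+g(\nu)-g(\mu)+\delta$$

on $\Delta_N$. By (2), at each $\nu$ one of these functions, with $\mu=\nu$, is positive. Lemma 1 therefore provides a triple $(\mu_g,v_g,\kappa_g)$ such that

$$\kappa_g(u(\nu))\ge g(\mu_g)-g(\nu)-\delta,\quad\forall\nu\in\Delta_N.\tag{4}$$

Lemma 2 gives $\lambda_j(v_g)+\kappa_g(u_j)\le0$. Together with (3) and (4), this yields

$$a+g(\mu_g)\le M\tau_j(\mu_g)+g(e_j)+\eta,\quad2\le j\le N.\tag{5}$$

For three linear functions $g_1,g_2,g_3$, with $g_4=g_1$, Lemma 2 also gives $\sum_{i=1}^3\kappa_{g_{i+1}}(v_{g_i})\le0$. By (4),

$$\sum_{i=1}^3\big(g_i(\mu_{g_i})-g_{i+1}(\mu_{g_i})\big)\le3\eta.\tag{6}$$

*Step 3: a homogeneous set.* Fix $\varepsilon>0$ and an integer $L\ge5$, and put $\eta=\varepsilon/L$. By Ramsey's theorem, there is $N$ such that every colouring of the $L$-element subsets of $\{2,\dots,N\}$ with $(L+1)^L$ colours has a homogeneous set with $L+8$ elements.

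For $S=\{s_1<\dots<s_L\}\subseteq\{2,\dots,N\}$, let

$$g_S=\varepsilon\sum_{s\in S}\tau_s,\qquad\mu_S=\mu_{g_S},\qquad p_l(S)=\tau_{s_l}(\mu_S).$$

The numbers $p_l(S)$ lie in $[0,1]$ and are nonincreasing in $l$. Colour $S$ by $(\lfloor Lp_l(S)\rfloor)_{l\le L}$, and let $H=\{h_1<\dots<h_{L+8}\}$ be homogeneous. Fix an $L$-element set $S_0\subset H$ and write $p_l=p_l(S_0)$. Then $|p_l(S)-p_l|\le1/L$ for all $L$-element sets $S\subset H$.

Apply (5) to $g_{S_0}$, with $j$ the $l$-th element of $S_0$. We obtain

$$a+\varepsilon\sum_{i=1}^Lp_i\le Mp_l+\varepsilon l+\varepsilon/L,\quad1\le l\le L.\tag{7}$$

Next, let $1\le i\le L-4$. Split $h_{i+1},\dots,h_{i+12}$ into three consecutive blocks $I_1,I_2,I_3$ of four elements each, and set

$$S_t=\big(H\setminus(I_1\cup I_2\cup I_3)\big)\cup I_t,\quad t=1,2,3.$$

The block $I_t$ occupies the ranks $i+1,\dots,i+4$ in $S_t$. For $t=1,2$, the block $I_{t+1}$ lies to the right of $I_t$, so

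$$g_{S_t}(\mu_{S_t})-g_{S_{t+1}}(\mu_{S_t})\ge\varepsilon\Big(\sum_{l=i+1}^{i+4}p_l(S_t)-4p_{i+4}(S_t)\Big).$$

The block $I_1$ lies to the right of $h_i$, so

$$g_{S_3}(\mu_{S_3})-g_{S_1}(\mu_{S_3})\ge\varepsilon\Big(\sum_{l=i+1}^{i+4}p_l(S_3)-4p_i(S_3)\Big).$$

Adding these three inequalities and using (6), we find

$$3(p_{i+1}+p_{i+2}+p_{i+3})\le4p_i+5p_{i+4}+27/L.\tag{8}$$

*Step 4: geometric decay.* Let $L\to\infty$ along a subsequence on which every $p_l$ converges. The limit, again denoted by $(p_l)$, is a nonincreasing sequence in $[0,1]$. It satisfies (7) and (8) for all $l,i\ge1$, without the terms in $1/L$. By (7) it is summable, so $p_l\to0$. Put

$$q_i=4p_i+p_{i+1}-2p_{i+2}-5p_{i+3}.$$

Inequality (8) says that $q_i\ge q_{i+1}$. Since $q_i\to0$, all $q_i$ are nonnegative. Hence $7p_{i+3}\le5p_i$, and $p_{3t+1}\le(5/7)^t$ for all $t\geq0$. Now (7) gives

$$a\le M(5/7)^t+\varepsilon(3t+1).$$

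Neither $a$ nor $M$ depends on $\varepsilon$. Letting $\varepsilon\to0$ and then $t\to\infty$, we reach a contradiction. ∎

## 5 Maximality of $A^F$

### 5.1 Sufficient conditions

We can now prove the main result. Recall that for $m=n$ the saturation assumption is automatic.

**Theorem 2** *Let $2\le m\le n$, and let $F$ be a BO-maximal $n$-cyclically monotone bifunction with convex lsc sections on a Banach space $X$. Assume that $F$ is $m$-saturated and $(n+m-2)$-cyclically monotone, and that one of the following holds:*

*(a) the bounded subsets of $\operatorname{co}D$ are relatively weakly compact, as is the case when $X$ is reflexive;*

*(b) the sections are Lipschitz on $\overline{\operatorname{co}}\,D$ with a common constant;*

*(c) the sections are uniformly equicontinuous on bounded subsets of $\operatorname{co}D$, and $F$ is $(3m-3)$-cyclically monotone.*

*Then $A^F$ is maximal monotone, and hence maximal $n$-cyclically monotone.*

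*Proof* Assume first (a) or (c), and set $h=\varphi_{F,n}$. By (1) and Proposition 1, $h$ is convex and lsc, majorizes the duality product, and equals it exactly on $\operatorname{gr}A^F$.

To see that $h$ is proper, take $y_0\in D$ and a continuous affine minorant $\langle y_0^*,\cdot\rangle-s$ of $F(y_0,\cdot)$. By $n$-cyclic monotonicity, $\lambda(y_0)+F(y_0,u)\le0$ for all $(u,\lambda)\in K_n$. Hence $h(y_0,y_0^*)\le s$.

In view of Theorem 1, it remains to exclude that

$$b:=\langle x^{**},x^*\rangle-h^*(x^*,x^{**})>0$$

for some $(x^*,x^{**})$. Suppose this happens, and let $\tilde F(x,y)=F(x,y)-\langle x^*,y-x\rangle$. The bifunctions $F$ and $\tilde F$ have the same sums along cycles, and

$$\varphi_{\tilde F,l}(y,y^*)=\varphi_{F,l}(y,y^*+x^*)-\langle x^*,y\rangle.$$

Thus Proposition 2 or Proposition 3 applies to $\tilde F$, which therefore has property (M).

On the other hand, with $R=\max\{\|x^{**}\|,\operatorname{dist}(0,D)\}$, the Fenchel–Young inequality gives

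$$\varphi_{\tilde F,n}(y,y^*)\ge b+\langle x^{**},y^*\rangle\ge b-R\|y^*\|,\quad\forall(y,y^*)\in X\times X^*.$$

By Lemma 3 with $z=0$ and $\varepsilon=b/2$, property (M) fails for $\tilde F$, with $a=b/2$ and $Q=\{u\in\operatorname{co}D:\|u\|<R+b/2\}$. This contradiction settles (a) and (c).

Assume now (b). Let $C=\overline{\operatorname{co}}\,D$ and let $\Lambda$ be the Lipschitz constant. By (1) and Proposition 1,

$$y^*\in A^F(y)\iff\lambda(y)+\langle y^*,u-y\rangle\le0\quad\forall(u,\lambda)\in K_n.\tag{9}$$

We claim that $A^F(y)\ne\emptyset$ for every $y\in C$. Take $y_j\in\operatorname{co}D$ with $y_j\to y$. By (2), there are $(v_j,\kappa_j)\in K_m$ with $v_j\to y$ and $\kappa_j(y_j)>-1/j$. Being convex and $\Lambda$-Lipschitz on $C$, the function $\kappa_j$ has a subgradient $y_j^*$ at $y_j$, relative to $C$, with $\|y_j^*\|\le\Lambda$. Lemma 2 gives

$$\lambda(v_j)+\langle y_j^*,u-y_j\rangle\le1/j,\quad\forall(u,\lambda)\in K_n.$$

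By (9), every weak\* cluster point of $(y_j^*)$ belongs to $A^F(y)$, which proves the claim. Relation (9) also shows that $A^F(y)+\partial\iota_C(y)\subseteq A^F(y)$.

Let $(x,x^*)$ be monotonically related to $\operatorname{gr}A^F$. If $x\notin C$, the maximal monotonicity of $\partial\iota_C$ [13] provides $y\in C$ and $z^*\in\partial\iota_C(y)$ with $\langle z^*,x-y\rangle>0$. For $y^*\in A^F(y)$ and large $t$ we then have $\langle x^*-y^*-tz^*,x-y\rangle<0$, which is impossible. So $x\in C$.

We finish with the usual Minty argument. Given $(u,\lambda)\in K_n$ and $t\in(0,1)$, let $x_t=x+t(u-x)$ and take $x_t^*\in A^F(x_t)$. Then $\langle x_t^*-x^*,u-x\rangle\ge0$, and (9) gives

$$\lambda(x_t)\le-(1-t)\langle x_t^*,u-x\rangle\le-(1-t)\langle x^*,u-x\rangle.$$

Letting $t\to0$ and using (9) again, we conclude that $x^*\in A^F(x)$. ∎

For $m=2$, cases (a) and (b) require no additional cyclic monotonicity. Combined with Remark 1, this gives a characterization.

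**Corollary 1** *Let $F$ be BO-maximal $n$-cyclically monotone with convex lsc sections, and assume (a) or (b). Then $A^F$ is maximal monotone if and only if $F$ is 2-saturated. In particular, $A^F$ is maximal monotone if, in addition, $D$ is convex and $F(x,x)=0$ on $D$.*

*Remark 2* For $n\ge3$, the corollary covers bifunctions to which [1, Theorem 5] does not apply. An example is $F(x,y)=\langle Tx,y-x\rangle$, where $T$ is the rotation of the plane by $\pi/n$. This operator is $n$-cyclically but not $(n+1)$-cyclically monotone [4].

### 5.2 Optimality

We say that $F$ is *cyclically monotone up to order $k$* if it is $l$-cyclically monotone for all $2\le l\le k$. Our first example concerns the order $n+m-2$. For $m=n$ it answers the question of [1].

**Example 1** *Let $3\le m\le n$. On every Banach space $X\ne\{0\}$ there is a bifunction $F$ with finite domain, vanishing on the diagonal of $D$, with convex lsc sections satisfying (b), such that:*

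- *$F$ is cyclically monotone up to order $n+m-3$;*
- *$F$ is $m$-saturated and BO-maximal $n$-cyclically monotone;*
- *$A^F$ has a proper cyclically monotone extension.*

Take first $X=\mathbb R$. Put

$$r=n-1,\quad q=m-1,\quad w=4r,\quad w'=2r^2w,\quad N=2r^2w',$$

and let $D=\{1,\dots,N\}$ and $C=[1,N]$. For $a\in D$ and $t\in\mathbb Z$, denote by $a\oplus t$ the element of $D$ congruent to $a+t$ modulo $N$. Consider the five *moves*

$$(t,c)=(0,0),\quad(w,0),\quad(-(r-1)w,1),\quad(w',0),\quad(-(q-1)w',\tfrac12),$$

and define, for $a\in D$,

$$F(a,y)=\frac{y^2-a^2}2+\max_{(t,c)}\Big\{c\,|y-(a\oplus t)|-\frac{(y-(a\oplus t))^2}2\Big\}+\iota_C(y).$$

The terms in $y^2$ cancel, so each section is convex and piecewise affine on $C$.

Let $a_1,\dots,a_l,a_{l+1}=a_1$ be a cycle in $D$, with $1\le l\le r+q-1$. Choose maximizing moves $(t_i,c_i)$ and set $d_i=a_{i+1}-(a_i\oplus t_i)\in\mathbb Z$. The sum of $F$ along the cycle is

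$$\Sigma=\sum_i\big(c_i|d_i|-d_i^2/2\big).$$

Since $\sum d_i\equiv-\sum t_i\pmod N$, the integer $\sum d_i$ is a multiple of $w$. If it is nonzero, then $\sigma:=\sum|d_i|\ge w>2l$, and $\Sigma\le\sigma-\sigma^2/(2l)<0$.

Suppose that $\sum d_i=0$. As $|\sum t_i|<N$, we get $\sum t_i=0$. If the last four moves are used $\alpha,\beta,\alpha',\beta'$ times, this reads

$$(\alpha-(r-1)\beta)w+(\alpha'-(q-1)\beta')w'=0.$$

The first coefficient has absolute value less than $2r^2$, so both coefficients vanish. Hence $r\beta+q\beta'\le l<r+q$, and two cases remain.

- If $\beta=0$, then $c_i\le1/2$ for all $i$, and every term of $\Sigma$ is nonpositive.
- Otherwise $\beta=1$ and $\beta'=0$, and we may assume that $c_1=1$ is the only nonzero $c_i$. Then $|d_1|\le\sum_{i\ne1}d_i^2$, whence $\Sigma\le(|d_1|-d_1^2)/2\le0$.

So $F$ is cyclically monotone up to order $n+m-3$, and $F(a,a)\le0$. The first move gives

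$$F(a,y)\ge a(y-a)+\iota_C(y),\tag{10}$$

so in fact $F(a,a)=0$.

Starting from $u\in D$, use the second move $r-1$ times and then the third. Alternatively, use the fourth move $q-1$ times and then the fifth. For $y\in C$, these chains give

$$\varphi_{F,l}(y,y^*)-y^*y\ge(u-y^*)(y-u)+c\,|y-u|,\quad(l,c)=(n,1),\ (m,\tfrac12).\tag{11}$$

Let $y=a+\theta$, with $a,a+1\in D$ and $\theta\in[0,1]$. Average (11) over $u=a$ and $u=a+1$, with weights $1-\theta$ and $\theta$. The right-hand side becomes $(2c-1)\theta(1-\theta)$. Thus $F$ is $m$-saturated, and $\varphi_{F,n}(y,y^*)>y^*y$ whenever $y\notin D$.

For $y=a\in D$ and $u=a\pm1\in D$, inequality (11) gives $\varphi_{F,n}(a,y^*)-y^*a\ge\pm(y^*-a)$. Consequently, $\varphi_{F,n}(y,y^*)\le y^*y$ forces $y\in D$ and $y^*\in y+\partial\iota_C(y)$. By (10), it follows that $y^*\in A^F(y)$. Hence $F$ is BO-maximal $n$-cyclically monotone.

By Proposition 1, $A^F$ is the restriction to $D$ of the subdifferential of $y^2/2+\iota_C(y)$. This subdifferential is the required extension.

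In a general space, place the example on a line $\mathbb Re$ and let the sections be $+\infty$ off the line. Then $\varphi_{F,l}$ is $+\infty$ off the line, and on the line it depends on $y^*$ only through $\langle y^*,e\rangle$. All the assertions carry over. ∎

The next example shows that the order $3m-3$ in (c) is needed whenever it exceeds $n+m-2$.

**Example 2** *Let $2\le m\le n\le2m-2$. On $X=\ell^1\times\ell^2$ there is a bifunction $F$ with bounded domain, whose sections are convex, lsc and uniformly equicontinuous on $\operatorname{co}D$, such that:*

- *$F$ is cyclically monotone up to order $3m-4$;*
- *$F$ is $m$-saturated and BO-maximal $n$-cyclically monotone;*
- *$A^F$ has empty graph.*

We begin with a monotone bifunction on the probability simplex $\Delta$ of $\ell^1$. For $x\in\Delta$, let $\hat x_s=x_1+\dots+x_s$, with $\hat x_0=0$. For an integer $p\ge2$ and $x,y\in\Delta$, define

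$$G_p(x,y)=1-(p+1)\sum_{s\ge1}y_s\int_0^1(\hat x_{s-1}+\theta x_s)^p\,d\theta.$$

This function is Lipschitz on $\Delta\times\Delta$ and affine in $y$. It satisfies $G_p\le1$ and $G_p(x,x)=0$. If $\Gamma$ is the increasing polygonal path from $(0,0)$ to $(1,1)$ through the points $(\hat x_s,\hat y_s)$, then

$$G_p(x,y)+G_p(y,x)=2-(p+1)\int_\Gamma(\eta^p\,d\xi+\xi^p\,d\eta).$$

Consider

$$\Phi(\xi,\eta)=\frac{2\min(\xi,\eta)^{p+1}}{p+1}+\min(\xi,\eta)^p\,|\xi-\eta|.$$

For $\xi\ge\eta$ we have $\partial_\xi\Phi=\eta^p$ and $\partial_\eta\Phi=\eta^p+p\eta^{p-1}(\xi-\eta)\le\xi^p$. By symmetry, $\Phi$ is $C^1$ on $[0,1]^2$, with $\partial_\xi\Phi\le\eta^p$ and $\partial_\eta\Phi\le\xi^p$. The integral is therefore at least $\Phi(1,1)=2/(p+1)$, and $G_p$ is monotone. Since $G_p\le1$, so is $\max\{G_p,-1\}$. Thus

$$B(x,y)=\sum_{j\ge1}2^{-j}\max\{G_{4^j}(x,y),-1\}$$

is monotone, uniformly continuous, convex in $y$ and zero on the diagonal, and $|B|\le1$. We claim that

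$$\forall(x,x^*)\in\Delta\times\ell^\infty,\ \exists u\in\Delta:\quad B(u,x)+\langle x^*,u-x\rangle>0.\tag{12}$$

Let $p=4^j$, $t=1/(p+1)$ and $u=(1-t)x+te_N$, where $e_N$ is the $N$-th unit vector. For every $i\geq 2$, the equality $G_i(u,u)=0$ gives $G_i(u,x)=-G_i(u,e_N)/p\ge-1/p$. As $N\to\infty$,

$$G_p(u,e_N)\to1-(p+1)\big(1-(1-t)^{p+1}\big)<-p/2,$$

because $(1-t)^{p+1}<\exp(-1)$ and $p\ge4$. For large $N$ we thus have $G_p(u,x)>1/2$, and

$$B(u,x)+\langle x^*,u-x\rangle\ge2^{-j-1}-(1+2\|x^*\|)4^{-j}.$$

This is positive for large $j$, which proves (12).

Now let $V$ be the closed ball of radius $\rho=6m$ in $\ell^2$. Choose a sequence $(u_\gamma,y_\gamma)_{\gamma\ge1}$ in $\Delta\times V$ whose odd and even subsequences are both dense, with the $u_\gamma$ distinct and the $y_\gamma$ finitely supported. Put $r_\gamma=m-1$ for odd $\gamma$ and $r_\gamma=n-1$ for even $\gamma$.

Choose distinct coordinate vectors $e_{\gamma,j}$ of $\ell^2$, $1\le j<r_\gamma$, with $e_{\gamma,j}$ orthogonal to $y_1,\dots,y_\gamma$. Set $y_{\gamma,j}=\rho e_{\gamma,j}$ for these $j$, and $y_{\gamma,0}=y_{\gamma,r_\gamma}=y_\gamma$. Let $D$ consist of the points $z_{\gamma,j}=(u_\gamma,y_{\gamma,j})$, $0\le j<r_\gamma$. Define

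$$F(z_{\gamma,j},(x,y))=B(u_\gamma,x)+\tfrac12\big(\|y\|^2-\|y_{\gamma,j}\|^2-\|y-y_{\gamma,j+1}\|^2\big)$$

for $(x,y)\in\Delta\times V$, and let $F(z_{\gamma,j},\cdot)=+\infty$ elsewhere. The second summand is affine in $y$, with slope of norm at most $\rho$. So the sections have the stated properties.

Suppose that a cycle $(z_{\gamma_i,j_i})_{i=1}^l$ with $l\le3m-4$ has a positive sum. This sum equals

$$\sum_iB(u_{\gamma_i},u_{\gamma_{i+1}})-\frac12\sum_i\|d_i\|^2,\qquad d_i=y_{\gamma_{i+1},j_{i+1}}-y_{\gamma_i,j_i+1}.$$

Hence $\sum\|d_i\|^2<2l$, and $\sum\|d_i\|<\sqrt2\,l<\rho$. If $N_{\gamma,j}$ is the number of occurrences of $z_{\gamma,j}$ in the cycle, then

$$\Big\|\sum_{\gamma,j}N_{\gamma,j}(y_{\gamma,j+1}-y_{\gamma,j})\Big\|=\Big\|\sum_id_i\Big\|<\rho.\tag{13}$$

We claim that $N_{\gamma,j}$ does not depend on $j$. Otherwise take the largest $\gamma$ for which it does, and $j$ with $N_{\gamma,j-1}\ne N_{\gamma,j}$. In the sum on the left of (13), each larger index contributes $0$, and each smaller index contributes a vector orthogonal to $e_{\gamma,j}$. The coordinate along $e_{\gamma,j}$ is thus $\rho(N_{\gamma,j-1}-N_{\gamma,j})$, contradicting (13).

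So every index $\gamma$ that occurs accounts for at least $m-1$ points of the cycle, and at most two indices occur. Since $B$ is monotone and zero on the diagonal, $\sum_iB(u_{\gamma_i},u_{\gamma_{i+1}})\le0$. This contradiction shows that $F$ is cyclically monotone up to order $3m-4$.

Finally, let $(x,y)\in\Delta\times V$ and $l=r_\gamma+1$. The chain $z_{\gamma,0},\dots,z_{\gamma,r_\gamma-1}$ gives

$$\varphi_{F,l}((x,y),(x^*,y^*))\ge B(u_\gamma,x)+\langle x^*,u_\gamma\rangle+\langle y^*,y_\gamma\rangle+\langle y_\gamma,y-y_\gamma\rangle.$$

Let $(u_\gamma,y_\gamma)\to(u,y)$ along indices of either parity, with $u$ as in (12). We find that $\varphi_{F,m}$ and $\varphi_{F,n}$ strictly exceed the duality product at every point. Hence $F$ is $m$-saturated and BO-maximal $n$-cyclically monotone, and $\operatorname{gr}A^F=\emptyset$ by Proposition 1. ∎

Without equicontinuity, no finite order can replace reflexivity.

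**Example 3** *Let $X$ be nonreflexive and $k\ge2$. There is a bifunction $F$ on $X$ with bounded domain and convex lsc sections which is cyclically monotone up to order $k$, is $n$-saturated and BO-maximal $n$-cyclically monotone for all $2\le n\le k$, and has $\operatorname{gr}A^F=\emptyset$.*

By a theorem of James [11], there are bounded sequences $(e_j)$ in $X$ and $(\tau_s)$ in $X^*$ with $\tau_s(e_j)=1$ for $s\le j$ and $\tau_s(e_j)=0$ for $s>j$. Let $C=\overline{\operatorname{co}}\{e_j\}$. For $x\in C$, the sequence $\tau_s(x)$ is nonincreasing, starts at $1$ and tends to $0$. So we may define

$$s_i(x)=\min\{s:\tau_s(x)\le4^{-i}\}.$$

Choose $J_0\ge2$ such that $36k^2\,2^{-J/2^{k-1}}<1/J$ for all $J\ge J_0$. For $x\in C$ and integers $J\ge J_0$, put

$$u_{x,J}=\Big(1-\frac1J\Big)x+\frac1J\,e_{s_J(x)},\qquad\lambda_{x,J}=2-\sum_{i=1}^J2^i\tau_{s_i(x)}.$$

Then $\lambda_{x,J}\le2$ on $C$ and $\lambda_{x,J}(x)\ge1$. Let $D$ be the set of all points $u_{x,J}$, and define

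$$F(u,\cdot)=\sup\{\lambda_{x,J}:u_{x,J}=u\}+\iota_C,\quad u\in D.$$

The sections are convex and lsc.

Suppose that a cycle of length $l\le k$ has a positive sum. Then there are pairs $(x_p,J_p)$ such that, with $u_p=u_{x_p,J_p}$ and $u_{l+1}=u_1$, we have $\sum_{p=1}^l\lambda_{x_p,J_p}(u_{p+1})>0$. Each term exceeds $-2(k-1)$, so

$$\tau_{s_i(x_p)}(u_{p+1})\le2k\,2^{-i},\quad1\le i\le J_p.\tag{14}$$

We may assume that $J=J_1$ is the smallest of the $J_p$. Put $s=s_J(x_1)$ and $t_p=\tau_s(u_p)$. Then $t_1\ge1/J$, and $t_2\le2k\,2^{-J}$ by (14).

For each $p$, let $i$ be the largest integer in $[0,J]$ with $\tau_s(x_p)\le4^{-i}$. Then $t_{p+1}\le2k\,2^{-i}$. Indeed, this is trivial if $i=0$, and otherwise it follows from (14) since $s\ge s_i(x_p)$. Moreover, either $i=J$ or $4^{-i-1}<\tau_s(x_p)\le2t_p$. Therefore

$$t_{p+1}\le6k\max\{2^{-J},\sqrt{t_p}\}.$$

By induction, $t_{p+1}\le36k^2\,2^{-J/2^{p-1}}$. For $p=l$ this gives $t_1<1/J$, a contradiction. So $F$ is cyclically monotone up to order $k$.

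For $x\in C$ we have $F(u_{x,J},x)\ge1$, and $u_{x,J}\to x$ as $J\to\infty$. The recursive definition of the Fitzpatrick transforms now gives, by induction on $n$,

$$\varphi_{F,n}(x,x^*)\ge\langle x^*,x\rangle+n-1.$$

For $x\notin C$ and $n\ge2$ the left-hand side is $+\infty$. The remaining assertions follow from the definitions and Proposition 1. ∎

Together with Theorem 2, Examples 1 and 3 give the exact range of validity of [1, Theorem 5].

**Corollary 2** *Let $X\ne\{0\}$ be a Banach space and $k\ge n\ge3$. The following are equivalent:*

*(i) $A^F$ is maximal $n$-cyclically monotone for every BO-maximal $n$-cyclically monotone bifunction $F$ on $X$ which has convex lsc sections and is cyclically monotone up to order $k$;*

*(ii) $X$ is reflexive and $k\ge2n-2$.*

*Proof* Theorem 2(a) with $m=n$ shows that (ii) implies (i). If $X$ is not reflexive, (i) fails by Example 3. If $k\le2n-3$, it fails by Example 1 with $m=n$. ∎

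*Remark 3* Let $3\le m\le n$. By Example 1, cyclic monotonicity up to order $n+m-3$ is insufficient in cases (a) and (b) of Theorem 2. In case (c), the order $\max\{n+m-2,\,3m-3\}$ cannot be lowered in general Banach spaces: use Example 1 if $n\ge2m-1$, and Example 2 if $n\le2m-2$. The bifunction of Example 1 vanishes on the diagonal, whereas no such condition is imposed in Examples 2 and 3. We do not settle here whether it would lower the orders needed in nonreflexive spaces.
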